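# Violation-Fixing Perceptron in One Square

Claude

*Autonomous unpublished manuscript*

**Abstract**

A structured perceptron that updates only on violations makes at most $R^2/\delta^2$ updates on separable data, however inexact its search (Huang et al., 2012). The usual proofs either combine two growth estimates by Cauchy–Schwarz, or establish a one-step decrease and iterate it. We obtain the full theorem by expanding a single squared norm, with no induction, auxiliary lemma, or Cauchy–Schwarz step. This is a streamlining of the classical arguments rather than a new mechanism. We also show that, among proofs that add up hypotheses and squares, none is smaller, and that ours is the only one whose coefficients do not depend on $R$.

## 1 Introduction

The structured perceptron (Collins, 2002) is often trained with beam search, using rules such as early update (Collins and Roark, 2004). Huang et al. (2012) justified this practice with their main theorem (their Theorem 2). It bounds the number of updates by $R^2/\delta^2$ whenever each update is a *violation*, meaning that the wrong hypothesis scores at least as high as the correct one.

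Their proof follows Block (1962) and Novikoff (1962). One induction shows that the weight vector advances along a separator, a second limits its length, and Cauchy–Schwarz connects the two. The simplest alternative we know is the distance argument of Ridgway (1962), found in Block and Levin (1970) and Duda et al. (2001). It rescales the separator by $R^2/\delta$, shows that each update moves the weights closer to that point, and sums the decreases. Both proofs establish an intermediate estimate and carry it along the run. Can the bound be read off directly?

It can, by subtracting $\delta$ times the unit separator from every update and squaring the total. Our contributions are as follows:

- We prove the theorem, with the same hypotheses and the same constant, in one calculation (Section 3).
- We recover the guarantees for exact search, early update, and max-violation and its relatives (Section 4).
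- We define a class of quadratic proofs and show that ours has the fewest terms in it. It is also, up to scaling, the only proof in the class whose coefficients are independent of $R$ (Section 5).

The classical proofs are already short, so the saving is modest: it removes their intermediate statements. If one instead counts terms after unrolling all inductions, our proof only ties with the distance argument. Section 5 shows that no quadratic proof can win on that count.

## 2 Violation-Fixing Perceptron

We use the setting of Huang et al. (2012). A **training scenario** $S=\langle D,\mathbf\Phi,C\rangle$ consists of a finite dataset $D$, a feature map $\mathbf\Phi$, and a **confusion set** $C$. Each triple $(x,y,z)\in C$ belongs to a training example with input $x$, and pairs a correct output $y$ with a wrong output $z$. Both outputs may be partial. Write
$$\Delta\mathbf\Phi(x,y,z)=\mathbf\Phi(x,y)-\mathbf\Phi(x,z).$$

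**Definition 1.** The scenario is **separable with margin** $\delta>0$ if some unit vector $\mathbf u$ satisfies $\mathbf u\cdot\Delta\mathbf\Phi(x,y,z)\ge\delta$ throughout $C$. Its **diameter** is $R=\max_{(x,y,z)\in C}\|\Delta\mathbf\Phi(x,y,z)\|$.

Any such margin may be used below, in particular the maximal one.

**Definition 2.** A **violation** for the weights $\mathbf w$ is a triple $(x,y,z)\in C$ with $\mathbf w\cdot\Delta\mathbf\Phi(x,y,z)\le0$.

**Definition 3.** A **violation-fixing perceptron** starts at $\mathbf w=\mathbf 0$ and repeatedly calls a subroutine that returns either a violation for $\mathbf w$ or nothing. On receiving $(x,y,z)$, it adds $\Delta\mathbf\Phi(x,y,z)$ to $\mathbf w$. An iteration of the **local** version makes one call per example, and an iteration of the **global** version makes one call on all of $C$. Both stop after an iteration without an update.

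## 3 One Square is Enough

**Theorem 1** (convergence; Huang et al., 2012)**.** *On a scenario with margin $\delta>0$ and diameter $R$, the local and global violation-fixing perceptrons stop after at most $R^2/\delta^2$ updates. If the subroutine finds a violation whenever there is one, the final weights have no violation in $C$.*

*Proof.* Suppose at least $k\ge1$ updates occur. Let $\mathbf v_1,\dots,\mathbf v_k$ be the first $k$ vectors added, so that $\mathbf w_{i-1}=\sum_{j<i}\mathbf v_j$ is the weight vector just before update $i$. Multiplying out, and using $\|\mathbf u\|=1$,

$$
\begin{aligned}
0&\le\|\mathbf v_1+\dots+\mathbf v_k-k\delta\,\mathbf u\|^2\\
&=k^2\delta^2+\sum_{i=1}^k\Big(\underbrace{\|\mathbf v_i\|^2}_{\le R^2}+2\underbrace{\mathbf w_{i-1}\cdot\mathbf v_i}_{\le 0}-2k\delta\,\underbrace{\mathbf u\cdot\mathbf v_i}_{\ge\delta}\Big)
\;\le\; kR^2-k^2\delta^2 .
\end{aligned}
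\tag{1}
$$

The three braces are the definitions of diameter, violation, and margin. Hence $k\le R^2/\delta^2$. Some iteration therefore makes no update, and the algorithm stops. Every call in that iteration returned nothing for the final weights, which gives the last claim. □

This completes the proof of the main theorem. It uses nothing from the sections that follow.

## 4 Update Methods for Inexact Search

For completeness we check, following Huang et al. (2012), that Theorem 1 covers the usual update rules. The reason is the same in each case: if $z$ scores highest in a set that contains $y$, then $\mathbf w\cdot\Delta\mathbf\Phi(x,y,z)\le0$. Each rule below is applied when the search fails to return the correct output $y$.

1. **Exact search.** The set is the whole output space, and $C$ pairs $y$ with every wrong complete output.

2. **Early update.** Here $C$ pairs each correct prefix $y_{[1:i]}$ with every wrong prefix of the same length. Let $z^{(i)}$ be the top item of the beam at step $i$. If the correct prefix first leaves the beam at step $i$, the rule updates on $(x,y_{[1:i]},z^{(i)})$. The set is that of all one-step extensions of the previous beam. If $y$ survives but is not ranked first, the rule updates on $y$ and the top item, and the set is the final beam. For greedy search, $C$ need only contain pairs that differ in their last action alone.

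3. **Max-violation, latest, and hybrid updates.** These choose among the triples $(x,y_{[1:i]},z^{(i)})$ with $z^{(i)}\ne y_{[1:i]}$. By item 2, at least one such triple is a violation. Hence so is the one minimizing $\mathbf w\cdot\Delta\mathbf\Phi$, which max-violation selects. Latest update selects the longest violation. Hybrid update selects the complete triple if it is a violation, and the early triple otherwise.

Each rule thus makes at most $R^2/\delta^2$ updates when its own confusion set has margin $\delta$ and diameter $R$.

Theorems 4 and 6 of Huang et al. print this bound with a strict inequality, which should be read as "$\le$". Take one example of length one, with two labels whose feature vectors differ. Then $R=\delta$, and one update occurs if the initial tie is broken toward the wrong label.

## 5 No Term Can Be Removed

We now ask whether a calculation like (1) could use less. Fix $k\ge1$ and $\delta>0$. Treat $\mathbf u,\mathbf v_1,\dots,\mathbf v_k$ as free vectors in a Euclidean space of arbitrary dimension, and keep the abbreviation $\mathbf w_i=\mathbf v_1+\dots+\mathbf v_i$. Besides $\|\mathbf u\|=1$, a run of $k$ updates supplies $3k-1$ hypotheses: $k$ for diameter, $k$ for margin, and $k-1$ for violation (the first violation is vacuous, since $\mathbf w_0=\mathbf 0$).

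**Definition 4.** A **quadratic certificate** is an expression
$$
E=\sum_{i=1}^k\alpha_i\big(R^2-\|\mathbf v_i\|^2\big)-\sum_{i=2}^k\beta_i\,\mathbf w_{i-1}\cdot\mathbf v_i+\sum_{i=1}^k\gamma_i\big(\mathbf u\cdot\mathbf v_i-\delta\big)+\lambda\big(1-\|\mathbf u\|^2\big)+Q
$$
that is constant as a function of the vectors. Here $\alpha_i,\beta_i,\gamma_i\ge0$, the scalar $\lambda$ is real, and $Q$ is a finite sum of squared norms of fixed linear combinations of the vectors. The constant is the certificate's **value**.

Every term of $E$ is nonnegative on an actual run, so a negative value proves that $k$ updates are impossible. Calculation (1) is the certificate
$$
\alpha_i=1,\qquad\beta_i=2,\qquad\gamma_i=2k\delta,\qquad\lambda=k^2\delta^2,\qquad Q=\|\mathbf w_k-k\delta\mathbf u\|^2,
\tag{2}
$$
whose value is $k(R^2-k\delta^2)$.

**Theorem 2** (minimality and uniqueness)**.**

1. *If $(k-1)\delta^2<R^2<k\delta^2$, every quadratic certificate of negative value gives positive weight to all $3k-1$ hypotheses and contains at least one nonzero square.*
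2. *If one choice of $\alpha_i,\beta_i,\gamma_i,\lambda,Q$ gives a certificate of negative value for all $R$ with $0<R^2<k\delta^2$, then it is a positive multiple of (2).*

*Proof.* Let $\mathbf e_1,\dots,\mathbf e_k$ be orthonormal.

1. Fix an index $i$, put $s=\sqrt{1-(k-1)\delta^2/R^2}>0$, and set
$$
\mathbf u=s\,\mathbf e_i+\frac\delta R\sum_{j\ne i}\mathbf e_j,\qquad \mathbf v_j=R\,\mathbf e_j\quad(j\ne i).
$$
Then $\|\mathbf u\|=1$. Each of the following choices satisfies every hypothesis except the one named:
   - $\mathbf v_i=\mathbf 0$ (the $i$th margin);
   - $\mathbf v_i=(\delta/s)\,\mathbf e_i$ (the $i$th diameter);
   - $\mathbf v_i=R\,\mathbf e_{i-1}$, for $i\ge2$ (the $i$th violation).

   If the named hypothesis had weight zero, evaluating $E$ at these vectors would give $E\ge0$, a contradiction. In particular $\alpha_1>0$. Now set every vector except $\mathbf v_1$ to zero. Then $Q-\alpha_1\|\mathbf v_1\|^2$ is constant, so $Q$ is not identically zero.

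2. The value is continuous in $R$, so it is at most zero at $R=\sqrt k\,\delta$. For this $R$, evaluate $E$ at $\mathbf v_i=R\,\mathbf e_i$ and $\mathbf u=\sum_i\mathbf e_i/\sqrt k$. All hypotheses hold with equality, so $Q=E\le0$ there. Thus each combination $c_0\mathbf u+\sum_i c_i\mathbf v_i$ squared in $Q$ vanishes there. Its $i$th coordinate gives $c_i=-c_0/(k\delta)$, so it is a multiple of $\mathbf w_k-k\delta\mathbf u$. Therefore $Q=t\|\mathbf w_k-k\delta\mathbf u\|^2$ identically, for some $t\ge0$.

   Subtracting $t$ times certificate (2) shows that a linear combination of $\|\mathbf v_i\|^2$, $\mathbf w_{i-1}\cdot\mathbf v_i$ ($i\ge2$), $\mathbf u\cdot\mathbf v_i$, and $\|\mathbf u\|^2$ is constant. These are nonzero quadratic forms in the coordinates, and no two share a monomial, so all the coefficients vanish. The certificate is thus $t$ times (2), and $t>0$ because its value is negative for $R^2<k\delta^2$. □

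Theorem 2 concerns only the proofs described by Definition 4. It does not exclude arguments of another kind.

## 6 Related Work and Discussions

The closest earlier proof is the **distance argument** (Ridgway, 1962; Block and Levin, 1970; Duda et al., 2001, Sec. 5.5.2), which Bauschke and Tung (2026) extend to convex inequalities. Measuring distance to a multiple of the separator is its idea. For any $t\ge0$, the expansion in (1) gives
$$
0\le\|\mathbf w_k-t\mathbf u\|^2\le kR^2-2kt\delta+t^2.
$$
The distance argument fixes $t=R^2/\delta$ in advance, so that the squared distance drops by at least $R^2$ at every step. We need no step-by-step decrease, and take $t=k\delta$, which minimizes the right side. Choosing a scale after the run is familiar in online learning (Orabona, 2019). The point $\delta\mathbf u$ also serves as a target in Ramdas and Peña's (2014) analysis of the normalized perceptron.

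The **two-estimate argument** (Block, 1962; Novikoff, 1962) has compact versions as well. Mohri and Rostamizadeh (2013) reduce it to a telescoping lemma followed by a chain of inequalities. Moran et al. (2018) phrase it through the convex hull of the examples. Both keep a separate norm estimate and a Cauchy–Schwarz step. In (1), the distributive law does the work of the first, and nonnegativity of the square does the work of the second. Bounding the number of vectors by expanding the square of their sum is itself classical in packing and coding theory (Rankin, 1955; Plotkin, 1960).

Viewing proofs as **certificates** comes from performance estimation (Drori and Teboulle, 2014; Goujaud et al., 2023). Berg Thomsen et al. (2026) use this view to compare and simplify convergence proofs in optimization. Part 2 of Theorem 2 is a complementary-slackness argument, applied to the standard orthogonal example on which the perceptron bound is tight.

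## 7 Conclusions

The convergence theorem for violation-fixing perceptrons follows from expanding $\|\mathbf w_k-k\delta\mathbf u\|^2\ge0$ and applying three definitions. The intermediate estimates of the classical proofs can be dropped. What remains is one square and one use of each hypothesis, and no quadratic proof of the sharp bound can do with less.

## References

Bauschke, H. H. and T. T. Tung. 2026. Finite convergence of a generalized perceptron algorithm. arXiv:2604.22265.

Berg Thomsen, D., M. Upadhyaya, B. Goujaud, A. Dieuleveut, and A. Taylor. 2026. Finding simple proofs for first-order optimization. arXiv:2607.08753.

Block, H. D. 1962. The perceptron: A model for brain functioning. I. *Reviews of Modern Physics*, 34:123–135.

Block, H. D. and S. A. Levin. 1970. On the boundedness of an iterative procedure for solving a system of linear inequalities. *Proceedings of the AMS*, 26:229–235.

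Collins, M. 2002. Discriminative training methods for hidden Markov models: Theory and experiments with perceptron algorithms. In *Proceedings of EMNLP*.

Collins, M. and B. Roark. 2004. Incremental parsing with the perceptron algorithm. In *Proceedings of ACL*.

Drori, Y. and M. Teboulle. 2014. Performance of first-order methods for smooth convex minimization: A novel approach. *Mathematical Programming*, 145:451–482.

Duda, R. O., P. E. Hart, and D. G. Stork. 2001. *Pattern Classification*, 2nd edition. Wiley.

Goujaud, B., A. Dieuleveut, and A. Taylor. 2023. On fundamental proof structures in first-order optimization. arXiv:2310.02015.

Huang, L., S. Fayong, and Y. Guo. 2012. Structured perceptron with inexact search. In *Proceedings of NAACL-HLT*, pages 142–151.

Mohri, M. and A. Rostamizadeh. 2013. Perceptron mistake bounds. arXiv:1305.0208.

Moran, S., I. Nachum, I. Panasoff, and A. Yehudayoff. 2018. On the perceptron's compression. arXiv:1806.05403.

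Novikoff, A. B. J. 1962. On convergence proofs on perceptrons. In *Proceedings of the Symposium on the Mathematical Theory of Automata*, 12:615–622.

Orabona, F. 2019. Online learning: A modern introduction using convex optimization. arXiv:1912.13213.

Plotkin, M. 1960. Binary codes with specified minimum distance. *IRE Transactions on Information Theory*, 6:445–450.

Ramdas, A. and J. Peña. 2014. Towards a deeper geometric, analytic and algorithmic understanding of margins. arXiv:1406.5311.

Rankin, R. A. 1955. The closest packing of spherical caps in $n$ dimensions. *Proceedings of the Glasgow Mathematical Association*, 2:139–144.

Ridgway, W. C. 1962. *An Adaptive Logic System with Generalizing Properties*. Ph.D. thesis, Stanford University.
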